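# State-Feedback Stabilization of Generic Switched Affine Systems With Arbitrary Dwell Time: Exact Conditions and Cost Asymptotics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a switched affine system can be practically stabilized by state feedback under a dwell time $T$, and how the best quadratic cost behaves as $T$ grows. The data satisfy explicit generic conditions, the cost is positive definite, and switching instants are arbitrary real numbers. Stabilization is possible for every $T$ if and only if the complex eigenvalues of the subsystems form a chain from the top of the spectrum to a stable eigenvalue. In that case the optimal guaranteed average cost converges to an explicit finite limit, with error $O(1/T)$. If, in addition, no subsystem is Hurwitz, the optimal transient cost, measured against the equilibrium of a least unstable subsystem, has exact order $e^{2\chi T}$ for almost every initial state. Here $\chi$ is an explicit sum of real parts of eigenvalues. For fixed $T$, a necessary and sufficient spectral condition is also given. The results cover systems with no Hurwitz convex combination, no Schur transition matrix and no solution of the Lyapunov–Metzler inequalities. Three examples illustrate them.

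## I. Introduction

A switched system follows one of finitely many subsystems, and a switching signal decides which [1]. When this signal is the only input, stability must be produced by the commutations themselves. Since actuators cannot commute arbitrarily fast, a dwell time $T$ is usually imposed.

If all subsystems are unstable, the dwell time forces the state along an unstable flow, and one expects a largest admissible $T$. Two questions arise: exactly when is stabilization possible, and what does the constraint cost? It turns out that state feedback can overcome every dwell time, even when all but one of the eigenvalues of the subsystems are unstable.

### A. State of the art for stabilization under dwell time

Most designs for switched affine systems assume a Hurwitz convex combination of the subsystem matrices [3], as do the dwell-time laws of [4] and [5]. The limit-cycle design of [6] builds on a periodic signal with a stable transition matrix. Lyapunov–Metzler inequalities [7] were adapted to dwell time in [8]. Russo, Incremona and Colaneri [2] extended them to affine systems and bounded the cost by a transient term plus a term linear in time. Unstable subsystems are treated in [9] by confining the dwell time to an interval. These results give sufficient conditions, and they do not identify the best achievable cost.

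Without dwell time, exact conditions are known in the plane [10], and a converse theorem is available in terms of minima of quadratic forms [11]. Colonius and Kliemann characterized null controllability of bilinear systems through control sets in projective space and their spectra [12], [13]. Such control sets are governed by the flag type of the system semigroup [14], and their affine counterparts are studied in [15]. Dwell-time control sets were introduced in [16] and applied to the maximal Lyapunov exponent.

### B. Contributions with respect to the state of the art

We use three generic conditions, stated in Section II: a Lie rank condition (Property 1), general position of eigenvalues and eigenspaces (Property 2), and general position of equilibria (Property 3). The cost is positive definite, and switching instants are not confined to a grid.

Let $a_{i,1}\ge\dots\ge a_{i,n}$ be the real parts of the eigenvalues of subsystem $i$. Let $u$ be the least number of unstable eigenvalues of a subsystem. With $\min\emptyset=\infty$, set

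$$
\chi=\sum_{j=1}^{u}\chi_j,\qquad \chi_j=\min\{a_{i,j}:\ \text{eigenvalues } j,\,j+1 \text{ of subsystem } i \text{ are a conjugate pair}\}. \tag{1}
$$

1. Under Property 2, the system is stabilizable for every dwell time if and only if $\chi<\infty$. Suppose also $u\ge1$, and let $\varepsilon$ be at least the cost rate at the equilibrium of a subsystem with $u$ unstable eigenvalues. For almost every initial state, the least $K$ in an achievable cost bound $K+\varepsilon t$ then has exact order $e^{2\chi T}$ as $T\to\infty$. This order is attained with $u$ switchings (Theorem 7).
2. Under Properties 1–3 and $\chi<\infty$, a finite sign test identifies the subsystem equilibria that can be approached from every state at every dwell time. The optimal guaranteed average cost tends to the cost rate of the best of them (Theorem 9).
3. Under Property 1 and for fixed $T$, we find the exact best decay rate of the linear part and a necessary and sufficient stabilizability condition (Theorem 3, Corollary 4). If it holds and the subsystems have no common equilibrium, the optimal guaranteed average cost is approached by cycles reached in finite time from every state (Theorem 6).

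The first two items are the main results and, to our knowledge, are new. The third is closest to [12]–[16], whose use of open semigroups it follows. Its integer $k(T)$ is analogous to the first index of the flag type in [14] and to the least domination index in [17]. The proofs do not rely on those theories.

### C. Structure of the paper

Section II states the problems. Sections III and IV treat linear and affine systems at a fixed dwell time. Section V treats large dwell times. Section VI contains examples, and Section VII concludes.

*Notation.* The transpose of $G$ is $G'$. Its singular values are $s_1\ge\dots\ge s_n$, and the moduli of its eigenvalues are $\mu_1\ge\dots\ge\mu_n$, with $\mu_0=\infty$ and $\mu_{n+1}=0$. It is *hyperbolic of index* $j$ if $\mu_j>1>\mu_{j+1}$. The exterior power $\wedge^mG$ is the matrix of minors of order $m$. It has norm $s_1\cdots s_m$ and spectral radius $\mu_1\cdots\mu_m$. A *flat* is an affine subspace. The letter $c$ denotes positive constants that may change between occurrences.

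## II. Problem Setup

Consider

$$
\dot x=A_{\sigma}x+b_{\sigma},\qquad z=Cx,\qquad x(0)=x_0\in\mathbb R^n, \tag{2}
$$

where $\sigma(t)\in\Omega=\{1,\dots,M\}$, $M\ge2$, and $C$ has full column rank. The cost is $J(x_0,t)=\int_0^t|z|^2\,d\tau$. An *arc* is a maximal interval on which $\sigma$ is constant. A signal is *admissible* if every arc, including the first, lasts at least $T>0$.

A *word* $w$ is a finite list of modes $i_1,\dots,i_m$ with durations $\tau_1,\dots,\tau_m\ge T$. Its length is $|w|=\sum\tau_l$. It moves the state by an affine map $\phi_w$ with linear part

$$\Phi_w=e^{A_{i_m}\tau_m}\cdots e^{A_{i_1}\tau_1}.$$

A *state-feedback law* assigns a word $w(x)$ to each state: one measures $x$, applies $w(x)$, and repeats. System (2) is *$T$-stabilizable* if some law gives

$$|x(t)|\le ce^{-\gamma t}|x_0|+r\qquad\text{for all }x_0\text{ and }t\ge0,$$

for some $\gamma>0$ and $r\ge0$. When all $b_i$ vanish, $r=0$ is required. All lower bounds below hold for every admissible signal, however it is generated.

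The law of [2] guarantees a bound of the form

$$
J(x_0,t)\le c(1+|x_0|^2)+\varepsilon t\qquad\text{for all }t\ge0. \tag{3}
$$

Let $\varepsilon_*(T)$ be the infimum of those $\varepsilon$ for which, with some $c$, every $x_0$ admits an admissible signal satisfying (3). This is the *optimal guaranteed average cost*.

The conditions of [2], [8] imply that there are $X_i>0$ and $\pi_{i,j}\ge0$ with

$$
A_i'X_i+X_iA_i+\sum_{j\ne i}\pi_{i,j}(Y_j-X_i)<0,\qquad Y_j=e^{A_j'T}X_je^{A_jT}. \tag{4}
$$

This is impossible if all $A_i$ have nonnegative trace. Indeed, choose $i$ minimizing $\det X_i$. Then $\det Y_j\ge\det X_i$, so $\operatorname{tr}(X_i^{-1}Y_j)\ge n$ by the arithmetic–geometric mean inequality. Multiplying (4) by $X_i^{-1}$ and taking traces gives $\operatorname{tr}A_i<0$.

We address the following problems:

*i) characterize $T$-stabilizability and $\varepsilon_*(T)$ for a given $T$;*

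*ii) decide whether (2) is $T$-stabilizable for every $T$, and find the behavior of the best transient and average costs as $T\to\infty$.*

**Property 1.** The Lie algebra generated by $A_1,\dots,A_M$ is $\mathbb R^{n\times n}$.

**Property 2.** The eigenvalues of each $A_i$ are simple and off the imaginary axis, and two of them have equal real parts only if they are conjugate. If $i\ne l$, $V$ is $A_i$-invariant and $W$ is $A_l$-invariant, then

$$\dim(V\cap W)=\max\{0,\dim V+\dim W-n\}.$$

Under Property 2, subsystem $i$ has the unique equilibrium $\bar x_i=-A_i^{-1}b_i$.

**Property 3.** For $i,l,V,W$ as above, $\bar x_i-\bar x_l\notin V+W$ whenever $\dim V+\dim W<n$.

Each property amounts to finitely many eigenvalue and rank tests, and fails only on a set of data of measure zero.

## III. Exact Dwell-Time Condition for Linear Switched Systems

An invertible matrix *rotates at level* $j<n$ if $\mu_{j-1}>\mu_j=\mu_{j+1}>\mu_{j+2}$ and its two eigenvalues of modulus $\mu_j$ are not real. No matrix rotates at level $n$. Define

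$$
k=k(T)=\min\{j\ge1:\ \text{no }\Phi_w\text{ rotates at level }j\},\qquad
\beta(T)=\inf_w\frac{\log\mu_k(\Phi_w)}{|w|}.
$$

We use one external result, Krener's theorem with dwell time [16, Prop. 7 and Rem. 8]. If complete vector fields on a $d$-dimensional manifold satisfy the Lie algebra rank condition, then from any point some word with all durations greater than $T$ has an endpoint map of rank $d$ in the durations.

Call $w$ *regular* if $\Phi_w$ has rank $n^2$ as a function of those durations that exceed $T$. Let $\mathcal U$ be the set of matrices $\Phi_w$ of regular words. Under Property 1, the cited result, applied on the group of invertible matrices, shows that $\mathcal U\neq\emptyset$. The set $\mathcal U$ is open, and multiplication on either side by any $\Phi_w$ maps it into itself.

**Proposition 1.** *Let $\mathcal S$ be an open semigroup of invertible matrices, and let $H\in\mathcal S$.*

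*(a) If $\mu_j(H)=\mu_{j+1}(H)$, some element of $\mathcal S$ rotates at level $j$.*

*(b) If $\mu_j(H)=1$, then $\mathcal S$ contains hyperbolic matrices of indices $j-1$ and $j$.*

*Proof.* Put $H$ in real Schur form, with diagonal blocks sorted by decreasing modulus, and let $\rho=\mu_j(H)$. Perturb the $2\times2$ blocks, keeping their moduli, so that their eigenvalues have arguments in $\pi\mathbb Q$. A suitable power, of order $N$, is then an element of $\mathcal S$ whose diagonal block of modulus $\rho^N$ is upper triangular, with all diagonal entries equal to $\rho^N$.

These entries can be perturbed independently, which gives (b). For (a), raise the entries before position $j$, lower those after position $j+1$, and make the entry $(j,j+1)$ nonzero. A much smaller entry of opposite sign at $(j+1,j)$ creates the nonreal pair. ∎

The next statement is an elementary variant of an idea of Abels, Margulis and Soifer [18].

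**Proposition 2.** *Every nonempty open set of invertible matrices has a finite subset $\mathcal F$ with the following property, for some $c$. For each invertible $G$ and each $j$, there are $H_1,H_2\in\mathcal F$ with*

$$\mu_j(H_1G)\le c\,s_j(G),\qquad \mu_j(H_2G)\ge s_j(G)/c.$$

*Proof.* The minors of order $m$ are linearly independent polynomials. Hence $\mathcal F$ can be chosen so that, for every $m$, the matrices $\wedge^mH$, $H\in\mathcal F$, span all matrices of their size. Then $X\mapsto\max_{H\in\mathcal F}|\operatorname{tr}((\wedge^mH)X)|$ is a norm.

It follows that the ratio of $\mu_1\cdots\mu_m(HG)$ to $s_1\cdots s_m(G)$ is bounded below by a positive constant for some $H\in\mathcal F$. It is bounded above for all $H\in\mathcal F$. Use the lower bound with $m=j-1$ to obtain $H_1$, and with $m=j$ to obtain $H_2$. ∎

**Theorem 3.** *Consider (2) with all $b_i=0$, and assume Property 1.*

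*(a) For each $\gamma>\beta(T)$ there is a finite set of words $\mathcal D$ such that the law*

$$
w(x)=\arg\min_{w\in\mathcal D}\ e^{-2\gamma|w|}\,x'\Phi_w'\Phi_w x \tag{5}
$$

*gives $|x(t)|\le ce^{\gamma t}|x_0|$ for all $x_0$.*

*(b) There is a subspace $V$ of dimension $k$ such that $|x(t)|\ge ce^{\beta(T)t}|x_0|$ for all $x_0\in V$ and all admissible signals.*

*Hence the system is $T$-stabilizable if and only if $\beta(T)<0$.*

*Proof.* (a) At each level $j<k$, some word rotates by an angle that is an irrational multiple of $\pi$. To see this, fix the modes of a rotating word and a root of unity $\zeta\ne1$. The resultant of the characteristic polynomials of $\Phi_w$ and $\zeta\Phi_w$ is analytic in the durations, and it is nonzero when they all vanish. Thus, for almost all durations, no ratio of distinct eigenvalues is a root of unity. Rotation at level $j$ persists when the durations are slightly increased.

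We now prove by induction on $j\le k-1$ that

$$
\text{for every }x\ne0\text{ and every subspace }W\text{ of codimension }j,\ \text{some }H\in\mathcal U\text{ gives }Hx\in W. \tag{6}
$$

The case $j=0$ is trivial. For $j\ge1$, let $G=\Phi_w$ rotate irrationally at level $j$, and put $\bar G=G/\mu_j(G)$. Write $\mathbb R^n=E^+\oplus E^0\oplus E^-$ for the expanding, rotating and contracting subspaces of $\bar G$. Here $\dim E^+=j-1$ and $\dim E^0=2$.

The open set $\mathcal Ux$ meets $E^0\oplus E^-$ by induction. It therefore contains some $y=y^0+y^-$ with $y^0\neq0$. The set

$$Z=\{\xi\ne0:\ H\xi\in W\text{ for some }H\in\mathcal U\}$$

is open and invariant under scaling, and it meets $E^+\oplus E^0$ by a dimension count. It therefore contains some $\xi=\xi^++\xi^0$ with $\xi^0\ne0$.

After scaling $\xi$, there is a sequence $N\to\infty$ along which $\bar G^Ny^0\to\xi^0$. Put $y_N=y+\bar G^{-N}\xi^+$. Then $y_N\to y$ and $\bar G^Ny_N\to\xi$. For large $N$ we have $y_N\in\mathcal Ux$ and $G^Ny_N\in Z$, which proves (6).

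Choose a word $v$ with $\mu_k(\Phi_v)<e^{\gamma|v|}$. The spectral subspace of $\Phi_v$ for moduli at most $\mu_k(\Phi_v)$ has codimension at most $k-1$. Steer a given unit vector $x$ into it by (6), and repeat $v$ sufficiently often. This yields a word with $|\Phi_wx|<e^{\gamma|w|}$. By compactness, a finite set $\mathcal D$ of such words serves all unit vectors. Then (5) gives $|\Phi_{w(x)}x|\le e^{\gamma|w(x)|}|x|$, and (a) follows.

(b) We first find $V$ such that

$$
|\Phi_wx|\ge c\,s_k(\Phi_w)|x|\qquad\text{for all }x\in V\text{ and all words }w. \tag{7}
$$

This is trivial if $k=n$, so let $k<n$. By Proposition 1(a), $\mu_k>\mu_{k+1}$ on $\mathcal U$. The dominant eigenvalue of $\wedge^kH$ is therefore real, nonzero and continuous in $H\in\mathcal U$.

Fix $H\in\mathcal U$ and coordinates in which $H=\operatorname{diag}(H_1,H_2)$, where $H_1$ carries the $k$ dominant eigenvalues. Let $V$ be the span of the first $k$ coordinate vectors, and let $\delta(\cdot)$ denote the leading minor of order $k$. Choose $\eta\in(0,1)$ so that $HP,PH\in\mathcal U$ for all $P$ in the ball $\mathcal B=\{\|P-I\|<\eta\}$.

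Let $G=\Phi_w$. For each $N\ge1$, the dominant eigenvalue of

$$(\det H_1)^{-2N}\wedge^k(H^NPGQH^N)$$

has constant sign for $(P,Q)\in\mathcal B^2$. As $N\to\infty$, this matrix tends to $\operatorname{diag}(\delta(PGQ),0,\dots,0)$. Hence $\delta(PGQ)$ does not take both signs on $\mathcal B^2$. The matrices $PGQ$ fill an open set, and a determinant takes both signs near each of its zeros. Consequently $\delta(PGQ)\ne0$ on $\mathcal B^2$.

Take a unit vector $x\in V$, and set $V_0=V\cap x^\perp$ and $L=(GV_0)^\perp$. Since $\dim L=n-k+1$, there is a unit vector $\ell\in L\cap V$. For $p\in L$ and $q\in\mathbb R^n$ of norm less than $\eta$, put $P=I+\ell p'$ and $Q=I+qx'$. The row $\ell'PGQ$ vanishes on $V_0$, so it cannot vanish at $x$. That is, $(\ell+p)'G(x+q)\ne0$. Since $q$ is arbitrary,

$$\eta\,|G'(\ell+p)|\le|(\ell+p)'Gx|\le2|Gx|.$$

Comparing with $p=0$ gives $\|G'|_L\|\le4\eta^{-2}|Gx|$. The Courant–Fischer formula gives $s_k(G)\le\|G'|_L\|$, proving (7).

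Proposition 2, applied to $\mathcal U$, now yields $s_k(\Phi_w)\ge ce^{\beta(T)|w|}$ for every word. Finally, an admissible signal on $[0,t]$ becomes a word when its last arc is prolonged by $T$. This changes the final norm by a bounded factor, so (b) follows from (7). ∎

**Remark III.1 (Finite certificate).** The condition $\beta(T)<0$ says that, for some $j\in\{0,\dots,n-1\}$, there are words rotating at levels $1,\dots,j$ and a word with $\mu_{j+1}<1$. A Schur transition matrix is the special case $j=0$. Each further level of rotation allows one more unstable eigenvalue. ▽

**Corollary 4.** *Assume Property 1, and let the $b_i$ be arbitrary. The following are equivalent: (a) $\beta(T)<0$; (b) system (2) is $T$-stabilizable; (c) $\varepsilon_*(T)<\infty$.*

*Proof.* If (a) holds, use (5) with $\gamma<0$. With $\theta=e^{\gamma T}<1$ and $r_0=\max_{w\in\mathcal D}|\phi_w(0)|$, we obtain

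$$
|\phi_{w(x)}(x)|\le\theta|x|+r_0. \tag{8}
$$

The word lengths are bounded, so (b) follows. Clearly (b) implies (c).

Assume (c), and take $x_0=\rho\xi$ with $\xi\in V$ and $|\xi|=1$. On a fixed interval $[0,t]$, the contribution of the $b_i$ to the state is bounded uniformly over all signals. Divide (3) by $\rho^2$, let $\rho\to\infty$, and use Theorem 3(b). Then $\int_0^te^{2\beta(T)\tau}d\tau$ is bounded independently of $t$, which gives (a). ∎

## IV. Optimal Average Cost for Switched Affine Systems

In this section we assume Property 1 and that the subsystems have no common equilibrium.

The pairs $(A_i,b_i)$ then generate the whole affine Lie algebra. Indeed, the generated algebra contains some pair $(I,v)$, whose bracket with $(A_i,b_i)$ is $(0,b_i-A_iv)$. This is nonzero for some $i$, since otherwise $-v$ would be a common equilibrium. Further brackets give all translations.

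Let $\tilde{\mathcal U}$ be the set of maps $\phi_w$ that have rank $n^2+n$ as functions of the durations exceeding $T$. As before, it is nonempty, open, and preserved by composition with any $\phi_w$ on either side. Near each of its points, its elements are realized by words of bounded length.

Write $x\rightsquigarrow y$ if $h(x)=y$ for some $h\in\tilde{\mathcal U}$. This relation is transitive and open in $(x,y)$.

**Proposition 5.** *Let $g\in\tilde{\mathcal U}$ have a hyperbolic linear part, with fixed point $x_g$ and stable and unstable flats $\mathcal W^s_g$ and $\mathcal W^u_g$.*

*(a) $x\rightsquigarrow x_g\rightsquigarrow y$ for all $x\in\mathcal W^s_g$ and $y\in\mathcal W^u_g$.*

*(b) If the index of $g$ is less than $k(T)$, then $x\rightsquigarrow x_g$ for all $x\in\mathbb R^n$.*

*Proof.* Since $x_g\rightsquigarrow x_g$, all points near $x_g$ are related to it in both directions. Forward iterates of $x$ and backward iterates of $y$ tend to $x_g$, which proves (a).

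For (b), let $W$ be the stable subspace of $g$. We may assume $W\ne\mathbb R^n$. Given a unit vector $\xi$, apply (6) to the preimage of $W$ under the linear part of a fixed element of $\tilde{\mathcal U}$. This yields a map $x\mapsto Hx+v$ in $\tilde{\mathcal U}$ with $H\xi\in W$. For $x=\rho\hat\xi$ with $|\hat\xi|=1$, put

$$E=\big[H(\xi-\hat\xi)+(x_g-v)/\rho\big]\hat\xi'.$$

Then $(H+E)x+v=x_g+\rho H\xi\in\mathcal W_g^s$. The matrix $E$ is small when $\hat\xi$ is near $\xi$ and $\rho$ is large. By openness of $\tilde{\mathcal U}$ and compactness of the sphere, $x\rightsquigarrow x_g$ for all sufficiently large $x$.

Any other $x$ can be moved off $\mathcal W^s_g$ by an element of $\tilde{\mathcal U}$, after which its iterates under $g$ diverge. ∎

**Theorem 6.** *Assume Property 1, no common equilibrium, and $\beta(T)<0$. There is a point $x_\star$ with the following properties.*

*(a) For every $\varepsilon>\varepsilon_*(T)$, there is a periodic orbit through $x_\star$ with mean cost below $\varepsilon$. Some state-feedback law brings every state to this orbit in finite time and guarantees (3).*

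*(b) Every admissible signal satisfies $\liminf_{t\to\infty}J(x_\star,t)/t\ge\varepsilon_*(T)$.*

*Proof.* Take a word $v$ with $\mu_k(\Phi_v)<1$, so that $s_k(\Phi_v^N)\to0$. Apply Proposition 2 to the linear parts of $\tilde{\mathcal U}$. After a small perturbation, we obtain a hyperbolic $g\in\tilde{\mathcal U}$ of index less than $k$. Let $x_\star=x_g$.

By (8), law (5) brings any $x$ into a fixed closed ball at cost at most $c(1+|x|^2)$. By Proposition 5(b) and compactness, every point of this ball can be steered to $x_\star$ by a word of bounded length. Thus $x_\star$ is reached from $x$ at cost at most $c(1+|x|^2)$.

Let $\bar\varepsilon$ be the infimum of the mean costs of words that return $x_\star$ to itself. Repeating a nearly optimal one after reaching $x_\star$ gives (a) for every $\varepsilon>\bar\varepsilon$. In particular, $\varepsilon_*(T)\le\bar\varepsilon$.

For the converse we close trajectories into loops, as is customary for control sets [19]. Suppose that $J(x_\star,t_m)/t_m\to\lambda<\infty$ with $t_m\to\infty$. At some time in $[t_m-\sqrt{t_m},t_m]$ we have $|x|^2=O(\sqrt{t_m})$. From that time, hold the current mode for $T$ more units and then steer to $x_\star$. This loop has length at least $t_m-\sqrt{t_m}$ and cost at most $J(x_\star,t_m)+O(\sqrt{t_m})$. Hence $\bar\varepsilon\le\lambda$. It follows that $\bar\varepsilon=\varepsilon_*(T)$, and both claims hold. ∎

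**Remark IV.1 (Monodromy of the cycle).** The cycle need not have a Schur monodromy matrix. Following many copies of it by $g$ gives a cycle in $\tilde{\mathcal U}$ with almost the same mean cost. By the implicit function theorem, small smooth corrections of its durations return every state near $x_\star$ to $x_\star$ in one period. ▽

## V. The Limit Case of Large Dwell Time

Assume Property 2. Let $u_i$ be the number of unstable eigenvalues of $A_i$, and put $u=\min u_i$ and $\bar u=\max u_i$. Define

$$\mathcal R_j=\{i:\ a_{i,j}=a_{i,j+1}\}\quad(1\le j<n),\qquad \mathcal R_0=\mathcal R_n=\emptyset.$$

Then $\mathcal R_j\cap\mathcal R_{j+1}=\emptyset$. The number $\chi$ in (1) is finite exactly when $\mathcal R_1,\dots,\mathcal R_u$ are all nonempty.

For $i\notin\mathcal R_j$, write $\mathbb R^n=F_{i,j}\oplus S_{i,j}$. Here $F_{i,j}$ is the $A_i$-invariant subspace of the first $j$ eigenvalues, and $S_{i,j}$ is that of the others. Let $\Pi_{i,j}$ project onto $F_{i,j}$ along $S_{i,j}$. Fix $a>0$ smaller than every $|a_{i,j}|$ and every nonzero difference $a_{i,j}-a_{i,j+1}$. In this section, constants do not depend on $T$ or on the signal.

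### A. Stabilizability and transient cost

Call $x_0$ *typical* if, for each $i$, the vector $x_0-\bar x_i$ lies in no proper $A_i$-invariant subspace. This excludes finitely many proper flats. Fix a mode $i_*$ with $u_{i_*}=u$ and a number $\varepsilon\ge|C\bar x_{i_*}|^2$. The *optimal transient cost* is

$$K_T(x_0)=\inf_{\sigma\ \text{admissible}}\ \sup_{t\ge0}\,[J(x_0,t)-\varepsilon t].$$

For a linear system and $\varepsilon=0$, this is the optimal infinite-horizon cost.

**Theorem 7.** *Assume Property 2. System (2) is $T$-stabilizable for every $T>0$ if and only if $\chi<\infty$. Moreover, let $u\ge1$ and let $x_0$ be typical.*

*(a) If $\chi=\infty$, then for all large $T$ every admissible trajectory from $x_0$ diverges exponentially.*

*(b) If $\chi<\infty$, there are $c_1,c_2,T_0>0$, which may depend on $x_0$ and $\varepsilon$, such that*

$$
c_1e^{2\chi T}\le K_T(x_0)\le c_2e^{2\chi T}\qquad\text{for all }T\ge T_0.
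$$

*The upper bound is achieved by a signal with exactly $u$ switchings, under which $x(t)\to\bar x_{i_*}$.*

*Proof.* If $u=0$, a Hurwitz mode can be held forever. Assume $u\ge1$.

*Step 1: lower bounds.* Let an admissible signal have arcs with modes $i_1,i_2,\dots$ and durations $\tau_m\in[T,\infty]$. Let $x_m$ be the state at the end of arc $m$, and put $y_m=x_m-\bar x_{i_{m+1}}$. Define *levels* by $j_0=1$ and

$$j_m=j_{m-1}+1\ \text{ if }i_m\in\mathcal R_{j_{m-1}},\qquad j_m=j_{m-1}\ \text{ otherwise}.$$

Then $i_m\notin\mathcal R_{j_m}$, and $r_m:=a_{i_m,j_m}=a_{i_m,j_{m-1}}$. Put $\Pi_m=\Pi_{i_m,j_m}$.

By Property 2 there is $\eta>0$ such that $|\Pi_{l,\hat\jmath}v|\ge2\eta|v|$ whenever $v\in F_{i,j}$, $l\ne i$ and $\hat\jmath\ge j$. Since $x_0$ is typical, $\eta$ can be decreased so that, for $m=1$ and any first mode,

$$
|\Pi_my_{m-1}|\ge\eta|y_{m-1}|\ge\eta^2. \tag{9}
$$

Suppose that (9) holds and $j_{m-1}\le u$, so that $r_m\ge a$. Along arc $m$, the deviation $y(s)=e^{A_{i_m}s}y_{m-1}$ satisfies

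$$|\Pi_my(s)|\ge ce^{r_ms}|y_{m-1}|,\qquad |(I-\Pi_m)y(s)|=O(e^{(r_m-a)s})\,|y_{m-1}|.$$

Suppose the arc is finite. Since the shift $\bar x_{i_m}-\bar x_{i_{m+1}}$ is bounded, $y_m$ equals $\Pi_my(\tau_m)\in F_{i_m,j_m}$ up to a relative error $O(e^{-aT})$. For large $T$, (9) therefore holds for $m+1$, and

$$
|y_m|\ge ce^{r_m\tau_m}|y_{m-1}|\ge e^{a\tau_m/2}|y_{m-1}|. \tag{10}
$$

If every arc starts at a level at most $u$, these estimates give $|x(t)-\bar x_{\sigma(t)}|\ge ce^{at/2}$ for all $t$. The transient cost is then infinite. This always happens when $\chi=\infty$, because the level cannot pass an index $j$ with $\mathcal R_j=\emptyset$. This proves (a).

Otherwise, let $\bar t=uT+\vartheta$, with $\vartheta\ge0$, be the end of the arc that raises the level to $u+1$. The arc that raises the level from $j$ to $j+1$ has $r_m\ge\chi_j$. It contributes a factor of at least $ce^{\chi_jT}e^{a(\tau_m-T)/2}$ in (10). Thus, for large $T$,

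$$|x(\bar t)|\ge ce^{\chi T+a\vartheta/2}.$$

Since $|\dot x|\le c(1+|x|)$, a bound of the same form holds on $[\bar t,\bar t+1]$. Therefore

$$J(x_0,\bar t+1)-\varepsilon(\bar t+1)\ge ce^{2\chi T+a\vartheta}-\varepsilon(uT+\vartheta+1)\ge c_1e^{2\chi T}$$

for large $T$, uniformly in $\vartheta\ge0$.

*Step 2: a signal with $u$ switchings.* Let $\chi<\infty$. For $j\le u$, choose $i_j\in\mathcal R_j$ with $a_{i_j,j}=\chi_j$, and set $i_{u+1}=i_*$. Consecutive modes differ, because $i_{j+1}\notin\mathcal R_j$.

Put $B_j=A_{i_j}-\chi_jI$. Let $P_j^+,P_j^0,P_j^-$ be its spectral projections for positive, zero and negative real parts. Their ranks are $j-1$, $2$ and $n-j-1$. Put also $P_{u+1}^+=\Pi_{i_*,u}$. On the range of $P_j^0$, the flow of $B_j$ is a periodic rotation for a suitable Euclidean norm.

By Property 2,

$$L_j=F_{i_j,j+1}\cap S_{i_{j+1},j}=\ker P_j^-\cap\ker P_{j+1}^+$$

is a line. Let $y_j^\circ$ span it, and put $y_0^\circ=x_0-\bar x_{i_1}$. Property 2 also gives

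$$F_{i_j,j-1}\cap S_{i_{j+1},j}=\{0\}\quad(j\le u),\qquad F_{i_j,j+1}\cap S_{i_{j+1},j+2}=\{0\}\quad(j<u).$$

Together with $y_0^\circ\notin S_{i_1,2}$, this shows that $P_j^0y_{j-1}^\circ$ and $P_j^0y_j^\circ$ are nonzero for all $j\le u$. Scale the $y_j^\circ$ successively, independently of $T$, so that these two vectors lie on the same orbit of the rotation. Then there are $\tau_j^\circ\in[T+1,T+c]$ with

$$e^{B_j\tau_j^\circ}P_j^0y_{j-1}^\circ=P_j^0y_j^\circ.$$

We look for durations $\tau_j=\tau_j^\circ+\theta_j$. Put $\rho_j=\exp(\chi_1\tau_1+\dots+\chi_j\tau_j)$, with $\rho_0=1$, and use the scaled states

$$y_j=\frac{x_j-\bar x_{i_{j+1}}}{\rho_j},\qquad \hat y_j=y_j+\frac{\bar x_{i_{j+1}}-\bar x_{i_j}}{\rho_j}.$$

The dynamics read $\hat y_j=e^{B_j\tau_j}y_{j-1}$, with $y_0=y_0^\circ$. As in the Shilnikov–Lin method for heteroclinic chains [20], we solve the expanding components backward:

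$$
\begin{aligned}
P_j^+y_{j-1}&=e^{-B_j\tau_j}P_j^+\hat y_j, & P_j^-\hat y_j&=e^{B_j\tau_j}P_j^-y_{j-1},\\
P_j^0\hat y_j&=e^{B_j\tau_j}P_j^0y_{j-1}, & P_{u+1}^+y_u&=0.
\end{aligned} \tag{11}
$$

The last equation places $x_u$ on the stable flat of $\bar x_{i_*}$. System (11) has $un+u$ equations in the $un+u$ unknowns $(y_j,\theta_j)$.

The operators $e^{B_j\tau_j^\circ}P_j^0$ do not depend on $T$. As $T\to\infty$, the maps defining (11) therefore converge, in $C^1$ on bounded sets, to those defining

$$y_j\in L_j,\qquad P_j^0y_j=e^{B_j\theta_j}e^{B_j\tau_j^\circ}P_j^0y_{j-1}.$$

The limit system has the solution $y_j=y_j^\circ$, $\theta_j=0$, and its Jacobian there is nonsingular. Indeed, a kernel vector has $\delta y_j=\lambda_jy_j^\circ$, with $\lambda_0=0$ and

$$(\lambda_j-\lambda_{j-1})P_j^0y_j^\circ=\delta\theta_j\,B_jP_j^0y_j^\circ.$$

Since $B_j$ has no real eigenvector in this plane, all $\delta\theta_j$ and $\lambda_j$ vanish. Hence, for large $T$, (11) has a solution with bounded $y_j$ and $|\theta_j|<1$. Apply these durations and then hold mode $i_*$ forever.

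For $0\le s\le\tau_j$, the vector $e^{B_js}y_{j-1}$ is bounded. Its expanding component is controlled by its final value, and the others by their initial values. Thus $|x-\bar x_{i_j}|\le c\rho_{j-1}e^{\chi_js}$ on arc $j$. Since $\chi_j>0$ and $\rho_u\le ce^{\chi T}$, the first $u$ arcs cost $O(e^{2\chi T})$. On the last arc, $|x-\bar x_{i_*}|\le ce^{\chi T-as}$. Altogether,

$$J(x_0,t)\le c_2e^{2\chi T}+|C\bar x_{i_*}|^2t,$$

which proves (b).

*Step 3: every dwell time.* Let $\chi<\infty$, fix any $T>0$, and consider first the linear system. Step 2 only required $x_0\notin S_{i_1,2}$, and it may be applied with any dwell time larger than $T$.

A nonzero state in $S_{i_1,2}$ leaves this subspace under mode $i_2$ at some time $\tau\ge T$. Otherwise its trajectory would span a nonzero $A_{i_2}$-invariant subspace of $S_{i_1,2}$, contrary to Property 2.

Thus every unit vector $x$ admits a word with $|\Phi_wx|<1/2$, and finitely many words suffice by compactness. Selecting the best of them gives (8) with $\theta=1/2$, for any $b_i$. So (2) is $T$-stabilizable. The converse follows from (a). ∎

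**Remark V.1 (Interpretation of the switching sequence).** The duration of arc $j$ sets the phase of one rotation, and the $u$ phases together cancel the $u$ unstable components of the final mode. Arc $j$ multiplies the norm by about $e^{\chi_jT}$. Step 1 shows that no signal can avoid these factors. ▽

### B. Reachable equilibria and average cost

Assume now Properties 1–3. In particular the equilibria are distinct, so Section IV applies. The affine terms may allow the controller to approach equilibria with more than $u$ unstable directions. The only obstruction is the following one.

Let $u\le d<\bar u$. Call mode $i$ *inward* if $u_i\le d$, and *outward* otherwise. Suppose that $\mathcal R_d=\mathcal R_{d+1}=\emptyset$. Then $a_{i,d+1}$ is a real eigenvalue of each $A_i$; let $v_i$ be an eigenvector. For $i\ne l$,

$$\mathbb R^n=F_{i,d}\oplus\mathbb Rv_l\oplus S_{l,d+1}.$$

Let $p_{li}$ and $q_{li}$ be the $v_l$-coordinates of $v_i$ and of $\bar x_i-\bar x_l$ in this splitting. They are nonzero by Properties 2 and 3.

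We call $d\in[u,\bar u)$ a *barrier* if $\mathcal R_d=\mathcal R_{d+1}=\emptyset$ and the signs of the $v_i$ can be chosen so that

$$
p_{li}>0\ \text{ for all }i\ne l,\qquad q_{li}>0\ \text{ for all inward }i\text{ and outward }l. \tag{12}
$$

**Proposition 8.** *Assume Properties 1–3, and let $d\in[u,\bar u)$ not be a barrier. For every $T$, every flat $\mathcal P$ of dimension $d$ and every flat $\mathcal N$ of codimension $d+1$, there are $x\in\mathcal P$ and $y\in\mathcal N$ with $x\rightsquigarrow y$.*

*Proof.* Suppose not. We show that $d$ is a barrier.

*Step 1: a determinant without zeros.* Identify points $x$ with $(x,1)$ and vectors $v$ with $(v,0)$. Affine maps then act linearly on $\Lambda=\wedge^{d+1}\mathbb R^{n+1}$ and preserve $\Lambda_\infty=\wedge^{d+1}\mathbb R^n$. A map with linear part $G$ acts as $\wedge^{d+1}G$ on $\Lambda_\infty$ and as $\wedge^dG$ on $\Lambda/\Lambda_\infty$.

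Represent $\mathcal P$ by $\psi\in\Lambda$, the exterior product of a basis of its directions and one of its points. Represent $\mathcal N$ by $\nu\in\Lambda^*$, the exterior product of its $d+1$ equations. Then $\psi\notin\Lambda_\infty$, and $\nu$ does not vanish identically on $\Lambda_\infty$.

The point of $g\mathcal P$ with parameter $s\in\mathbb R^d$ lies in $\mathcal N$ when $\Gamma(g)(s,1)=0$. The square matrix $\Gamma(g)$ depends on $g$ through a surjective affine map, and $\det\Gamma(g)=\nu(g\psi)$. If it were singular for some $g\in\tilde{\mathcal U}$, a small perturbation of $g$ would give a kernel vector with nonzero last entry. This contradicts our supposition, so $\nu(g\psi)\ne0$ on $\tilde{\mathcal U}$.

Call a pair in $\Lambda^*\times\Lambda$ *one-signed* if the corresponding function of $g$ never takes both signs on a connected subset of $\tilde{\mathcal U}$. Thus $(\nu,\psi)$ is one-signed. The property is preserved by applying a word to either member, by scaling, and by taking limits.

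We also use the linear independence of minors, as in Proposition 2. As $h$ ranges over $\tilde{\mathcal U}$, the images under $h$ of any $d$-dimensional flat span $\Lambda$. Likewise, for each $m$, the $m$th exterior powers of the linear parts span all matrices of their size.

*Step 2: absence of rotations.* The flow of mode $i$ preserves the splitting $\Lambda=\Lambda_\infty\oplus(\wedge^d\mathbb R^n\wedge(\bar x_i,1))$. Its top exponent on the first summand minus that on the second equals $a_{i,d+1}$.

Apply to $\psi$ a generic $h\in\tilde{\mathcal U}$, and then an outward mode for a time tending to infinity. After normalization, a limit point gives a one-signed pair $(\nu,\alpha)$ with $0\neq\alpha\in\Lambda_\infty$. Dually, composing $\nu$ with a generic $h$ and an inward mode gives a one-signed pair $(\nu_0,\psi)$, where $\nu_0\ne0$ vanishes on $\Lambda_\infty$.

Thus, for both $m=d$ and $m=d+1$, there are a nonzero functional $\lambda$ and a nonzero $f\in\wedge^m\mathbb R^n$ such that $\lambda((\wedge^mG)f)$ does not change sign on connected subsets of $\tilde{\mathcal U}$.

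If $i\in\mathcal R_m$, the dominant eigenspace of the flow $\wedge^me^{A_i\tau}$ is a rotating plane. For suitable linear parts $H_0,H_1$ of elements of $\tilde{\mathcal U}$, the leading term of

$$\tau\mapsto\lambda\big(\wedge^m(H_1e^{A_i\tau}H_0)f\big)$$

is then an exponential times a nonzero sinusoid. This function changes sign on $[T,\infty)$, a contradiction. Hence $\mathcal R_d=\mathcal R_{d+1}=\emptyset$.

*Step 3: signs.* Let $f_i$ span $\wedge^dF_{i,d}$, and put $\psi_i=f_i\wedge(\bar x_i,1)$ and $\alpha_i=f_i\wedge v_i$. They belong to the basis of $\Lambda$ formed by exterior products of eigenvectors of mode $i$. Let $\psi_i^*,\alpha_i^*$ be their coordinate functionals. For $i\ne l$, Property 2 gives $\delta_{li}:=\psi_l^*(\psi_i)\ne0$. The definitions of $p_{li}$ and $q_{li}$ give

$$\alpha_l^*(\alpha_i)=\delta_{li}p_{li},\qquad \alpha_l^*(\psi_i)=\delta_{li}q_{li}.$$

Fix modes $i_1,\dots,i_m$ with distinct neighbors. Choose $h_0,h_1\in\tilde{\mathcal U}$ with $\psi_{i_1}^*(h_0\psi)\ne0$ and $\nu(h_1\alpha_{i_m})\ne0$. The function $\nu(h_1\phi_wh_0\psi)$ of the durations has constant sign on $[T,\infty)^m$.

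Let $r$ be a position with $i_r$ inward and $i_{r+1}$ outward. First send $\tau_r,\tau_{r+1}\to\infty$. The two flows, divided by positive scalars, tend to $\psi_{i_r}\psi_{i_r}^*$ and $\alpha_{i_{r+1}}\alpha^*_{i_{r+1}}$. The earlier arcs now act only through $\Lambda/\Lambda_\infty$, and the later arcs only on $\Lambda_\infty$. On these spaces their normalized flows tend to $\psi_i\psi_i^*$ and $\alpha_i\alpha_i^*$, respectively. Sending the remaining durations to infinity shows that the constant sign is that of

$$\Big[\nu(h_1\alpha_{i_m})\,\psi_{i_1}^*(h_0\psi)\prod_{s=1}^{m-1}\delta_{i_{s+1}i_s}\Big]\ q_{i_{r+1}i_r}\prod_{s=r+1}^{m-1}p_{i_{s+1}i_s}.$$

The bracket does not depend on $r$. If the sequence begins and ends with an inward–outward pair, comparing $r=1$ with $r=m-1$ gives

$$
q_{i_2i_1}\,q_{i_mi_{m-1}}\prod_{s=2}^{m-1}p_{i_{s+1}i_s}>0. \tag{13}
$$

Any closed walk on the modes can be inserted into a suitable such sequence. Hence the product of the $p_{li}$ along every closed walk is positive.

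Fix the pair $(i_1,i_2)$. Orient $v_{i_2}$ so that $q_{i_2i_1}>0$, and every other $v_l$ so that $p_{li_2}>0$. Closed walks of lengths two and three show that all $p_{li}$ are positive. Then (13) gives the remaining part of (12). ∎

Let $d_*$ be the least barrier, or $\bar u$ if there is none, and put

$$\varepsilon_\infty=\min\{|C\bar x_l|^2:\ u_l\le d_*\}.$$

**Theorem 9.** *Assume Properties 1–3 and $\chi<\infty$.*

*(a) If $u_l\le d_*$, then for every $T$ and every $x_0$ some admissible signal gives $x(t)\to\bar x_l$.*

*(b) If $u_l>d_*$ and $T$ is large, no admissible signal does so from $x_0=\bar x_{i_*}$.*

*(c) For all $T>0$,*

$$\varepsilon_\infty-c/T\le\varepsilon_*(T)\le\varepsilon_\infty.$$

*Proof.* For $i\in\mathcal R_j$, the matrix $e^{A_i\tau}$ rotates at level $j$ for suitable $\tau\ge T$. Hence $k(T)>u$ and $\beta(T)<0$ for every $T$.

(a) For each $m\in[u,\bar u]$, the set $\tilde{\mathcal U}$ contains a hyperbolic map $g_m$ of index $m$. To see this, consider the maps $h\circ\phi_w$, where $h$ ranges over a ball in $\tilde{\mathcal U}$ and $w$ uses mode $i_*$ followed by a mode with $\bar u$ unstable eigenvalues. They form a connected family.

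Making one duration large and applying Proposition 2, we find a member with $\mu_m>1$ and a member with $\mu_{m+1}<1$. Either both inequalities hold throughout the family, or some member has $\mu_m=1$ or $\mu_{m+1}=1$. In the latter case Proposition 1(b) supplies $g_m$.

By Proposition 5(b), $x_0\rightsquigarrow x_{g_u}$. For $u\le d<d_*$, apply Proposition 8 to $\mathcal W^u_{g_d}$ and $\mathcal W^s_{g_{d+1}}$. With Proposition 5(a), this gives $x_{g_d}\rightsquigarrow x_{g_{d+1}}$.

For $m=u_l\le d_*$, every point of the $m$-dimensional flat $\mathcal W^u_{g_m}$ is therefore reachable from $x_0$. Its image under a generic $h\in\tilde{\mathcal U}$ meets the flat $\bar x_l+S_{l,m}$, which has codimension $m$. Steer to the intersection and hold mode $l$ forever.

(b) Here $d=d_*$ is a barrier. Orient the $v_i$ as in (12). Transport the flat $\bar x_{i_*}+F_{i_*,d}$ by the switched flow; its image always contains $x(t)$.

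Fix a small $\eta>0$. We claim that, for large $T$, the transported flat has the following properties at the end of each arc, where $i$ is the mode of that arc:

- its direction is within angle $\eta$ of $F_{i,d}$;
- it contains a point $\bar x_i+\xi v_i+r$ with $\xi\ge0$ and $|r|\le\eta(1+\xi)$;
- if $i$ is outward, this point has $\xi\ge1/\eta$.

They hold at time zero with $i=i_*$ and $\xi=0$, and an initial arc of mode $i_*$ leaves the flat unchanged.

Assume them, and let $j\neq i$ be the next mode. The flat meets $\bar x_j+S_{j,d}$ in one point $\bar x_j+y$, with $|y|\le c(1+\xi)$. The $v_j$-coordinate of $y$ is

$$p_{ji}\xi+q_{ji}+O(\eta)(1+\xi).$$

Choose $\xi_0$ so that $p_{ji}\xi+q_{ji}\ge c(1+\xi)$ for all $\xi\ge\xi_0$ and all pairs of distinct modes. Take $\eta<1/\xi_0$ small enough. By (12), the coordinate is then at least $c(1+\xi)$, except possibly when $j$ is inward and $\xi<\xi_0$.

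Outside the exceptional case,

$$e^{A_js}y=\xi(s)\,[v_j+O(e^{-as})],\qquad \xi(s)\ge ce^{a_{j,d+1}s}.$$

In the exceptional case $e^{A_js}y=O(e^{-as})$, and we take the new value of $\xi$ to be zero. In both cases the direction of the flat stays uniformly transversal to $S_{j,d}$ and lies within angle $O(e^{-as})$ of $F_{j,d}$. This proves the claim for large $T$.

By uniform transversality, on every arc of an outward mode $j$ we have

$$
|x-\bar x_j|\ge c|e^{A_js}y|\ge ce^{as}, \tag{14}
$$

where $s$ is the time since the arc began. The equilibria are distinct and arcs last at least $T$, so convergence to $\bar x_l$ would force mode $l$ to be eventually held forever. This contradicts (14).

(c) The upper bound follows from (a) and Theorem 6(b).

For the lower bound, start at $\bar x_{i_*}$ and let $T$ be large. Consider an initial portion, of length $\tau\ge1$, of an arc of mode $i$, and put $y=x-\bar x_i$. We have $\int y=A_i^{-1}(y(\tau)-y(0))$ and $|y(0)|^2+|y(\tau)|^2\le c\int|Cy|^2$. Expanding the square gives

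$$\int_0^\tau|Cx|^2\ge|C\bar x_i|^2\tau+\tfrac12\int_0^\tau|Cy|^2-c.$$

The right-hand side is at least $\varepsilon_\infty\tau-c$. This follows from the definition of $\varepsilon_\infty$ if $u_i\le d_*$, and from (14) otherwise. The same lower bound is trivial for $\tau<1$.

At most $1+t/T$ arcs meet $[0,t]$, so $J(\bar x_{i_*},t)\ge\varepsilon_\infty t-c(1+t/T)$. This proves the lower bound for large $T$. Enlarging $c$ extends it to all $T>0$. ∎

## VI. Illustrative Examples

### A. Five unstable eigenvalues out of six

Let $C=I$ and

$$A_1=\begin{bmatrix}1&-1&0\\1&1&0\\0&0&-1\end{bmatrix},\qquad A_2=I+Q,\qquad Q=\begin{bmatrix}0&1&0\\0&0&1\\1&0&0\end{bmatrix}.$$

The spectra are $\{1\pm\mathrm i,\,-1\}$ and $\{2,\,(1\pm\mathrm i\sqrt3)/2\}$. The nontrivial invariant subspaces of $A_1$ are the third axis and its orthogonal plane. Those of $A_2$ are the line through $(1,1,1)$ and its orthogonal plane. Thus Property 2 holds.

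Both traces are positive. No convex combination is Hurwitz, no transition matrix is Schur, and (4) is infeasible for every $T$.

Nevertheless $u=2$, $\mathcal R_1=\{1\}$ and $\mathcal R_2=\{2\}$, so $\chi=3/2$. By Theorem 7 the system is $T$-stabilizable for every $T$ and all $b_1,b_2$. In the linear case, the optimal cost from a typical state has exact order $e^{3T}$. The mode sequence $1,2,1$ achieves this order.

### B. A stable eigenvalue that prevents stabilization

Replace $A_2$ by $-Q$. The invariant subspaces and the complex pair are unchanged, and the eigenvalue $2$ becomes $-1$. Now $u=2$ and $\mathcal R_2=\emptyset$, so $\chi=\infty$. From any fixed typical state, all trajectories diverge once $T$ is large. Making the most unstable eigenvalue stable has therefore destroyed stabilizability at large dwell times.

### C. Barriers and average cost

Take the scalar modes $\dot x=-(x+1)$ and $\dot x=x$, with $z=x$. Choosing $v_1=v_2=-1$ shows that $d=0$ is a barrier, so $\varepsilon_\infty=1$. Now add the mode $\dot x=-(x-1)$. Then $q_{21}$ and $q_{23}$ have opposite signs, the barrier disappears, and $\varepsilon_*(T)=0$ for every $T$.

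In the plane, take

$$A_1=\begin{bmatrix}2&0\\0&-1\end{bmatrix},\quad \bar x_1=\begin{bmatrix}1\\1\end{bmatrix},\qquad A_2=\begin{bmatrix}1&-1\\1&1\end{bmatrix},\quad \bar x_2=0.$$

Properties 1–3 hold, $\chi=1$, and there is no barrier because $\mathcal R_1\neq\emptyset$. By Theorem 9, the repelling focus at the origin can be reached from every state with any dwell time, and $\varepsilon_*(T)=0$.

## VII. Conclusions

Under the generic Properties 1–3, we have characterized state-feedback stabilizability at a given dwell time and at all dwell times. When it holds at all dwell times, the two terms of the cost bound behave very differently. The optimal average cost converges to a limit fixed by the equilibria and a finite sign test. If no subsystem is Hurwitz, the transient cost $K_T$ from a typical state has exact order $e^{2\chi T}$.

Three limitations remain. The condition at fixed $T$ gives a finite certificate of stabilizability, but no terminating test for its failure. The constructions use freely chosen switching instants, and no timing tolerance uniform in $T$ is claimed. Finally, systems that violate the generic properties, such as those with a common invariant subspace, are not covered.

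## References

[1] D. Liberzon, *Switching in Systems and Control*. Birkhäuser, 2003.

[2] A. Russo, G. P. Incremona and P. Colaneri, "Stabilization of switched affine systems with dwell-time constraint," arXiv:2411.12939, 2024.

[3] P. Bolzern and W. Spinelli, "Quadratic stabilization of a switched affine system about a nonequilibrium point," *Proc. American Control Conf.*, 2004.

[4] C. Albea Sanchez, G. Garcia, S. Hadjeras, W. P. M. H. Heemels and L. Zaccarian, "Practical stabilization of switched affine systems with dwell-time guarantees," *IEEE Trans. Autom. Control*, vol. 64, 2019.

[5] F. Cinto, A. J. Vallarella, H. Haimovich and P. C. Pellanda, "Practical stabilization of switched affine systems under dwell time: From polytopic to p-norm Lyapunov functions," arXiv:2609.37840, 2026.

[6] L. N. Egidio, G. S. Deaecto and J. C. Geromel, "Limit cycle global asymptotic stability of continuous-time switched affine systems," *IFAC-PapersOnLine*, vol. 53, 2020.

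[7] J. C. Geromel and P. Colaneri, "Stability and stabilization of continuous-time switched linear systems," *SIAM J. Control Optim.*, vol. 45, 2006.

[8] L. I. Allerhand and U. Shaked, "Robust state-dependent switching of linear systems with dwell time," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[9] W. Xiang and J. Xiao, "Stabilization of switched continuous-time systems with all modes unstable via dwell time switching," *Automatica*, vol. 50, 2014.

[10] X. Xu and P. J. Antsaklis, "Stabilization of second-order LTI switched systems," *Int. J. Control*, vol. 73, 2000.

[11] Y. Lu and W. Zhang, "On switching stabilizability for continuous-time switched linear systems," arXiv:1506.04194, 2015.

[12] F. Colonius and W. Kliemann, "Linear control semigroups acting on projective space," *J. Dynam. Differential Equations*, vol. 5, pp. 495–528, 1993.

[13] F. Colonius and W. Kliemann, "Asymptotic null controllability of bilinear systems," *Banach Center Publ.*, vol. 32, 1995.

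[14] L. A. B. San Martin and P. A. Tonelli, "Semigroup actions on homogeneous spaces," *Semigroup Forum*, vol. 50, 1995.

[15] F. Colonius, A. J. Santana and J. Setti, "Control sets for affine systems, spectral properties, and projective spaces," *SIAM J. Control Optim.*, vol. 61, pp. 647–673, 2023.

[16] F. Boarotto and M. Sigalotti, "Dwell-time control sets and applications to the stability analysis of linear switched systems," arXiv:1902.03757, 2019.

[17] J. Bochi and I. D. Morris, "Continuity properties of the lower spectral radius," *Proc. London Math. Soc.*, vol. 110, 2015.

[18] H. Abels, G. A. Margulis and G. A. Soifer, "Semigroups containing proximal linear maps," *Israel J. Math.*, vol. 91, 1995.

[19] F. Colonius and W. Kliemann, *The Dynamics of Control*. Birkhäuser, 2000.

[20] X.-B. Lin, "Using Melnikov's method to solve Silnikov's problems," *Proc. Roy. Soc. Edinburgh Sect. A*, vol. 116, 1990.
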